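\documentclass[12pt]{article}
\usepackage[margin=29mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\textup{MC}}
\newcommand{\lin}{\textup{lin}}
\newcommand{\non}{\textup{non}}
\newcommand{\rms}{\textup{rms}}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Int}{INT}
\DeclareMathOperator{\tr}{tr}

\title{Linear or adaptive: a type 2 dichotomy for Monte Carlo
quadrature and the price of high confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

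\begin{document}
\maketitle

\begin{abstract}
We consider randomized quadrature with a fixed number of nodes on the unit
ball of a real Banach space $X$ with continuous function evaluations, at
confidence level $1-\delta\geq 3/4$, and prove a dichotomy.
If $X$ is not of type~2, then it carries an integration problem for which
adaptive methods beat all non-adaptive methods, linear or not, by an unbounded
factor, even if the latter get any constant multiple of the budget.
If $X$ is of type~2, and either $X$ is separable and reflexive or the domain is
finite, then linear rules lose at most a factor of order
$(\delta\log\delta^{-1})^{-1/2}$ against arbitrary methods with the same number
of nodes. In every infinite-dimensional space of type~2 this order is sharp in
the worst case over all such problems.
We also determine the worst case price of not knowing~$\delta$. One method can
match the optimal errors for all $\delta\in[\dmin,1/4]$ up to a constant if it
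is given a factor of order $\log\log\dmin^{-1}$ more nodes, and there are
problems on Hilbert spaces which require this factor.
\end{abstract}

\textbf{Keywords.} Monte Carlo integration; information-based complexity;
linear methods; adaption; confidence intervals; type and cotype.

\section{Introduction}

Let $X$ be a real Banach space with closed unit ball $B_X$. Its elements shall
act as measurable functions on a measurable space $G$, such that each evaluation
$f\mapsto f(x)$ is a bounded linear functional. (Different elements may give the
same function.) The task is to approximate a further bounded linear
functional $\Int$ from $n$ function values. We call this a \emph{problem on $X$}.
It is \emph{finite} if $G$ is finite, and it is an \emph{integration problem} if
\[
  \Int f=\int_G f(x)\,\mathrm{d}\varrho(x)
\]
with a probability measure $\varrho$.

A Monte Carlo method $A_n$ of cardinality $n$ selects $n$ nodes one after
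another and then returns a number. Each node, and the output, is a measurable
function of a random element $\omega$ and of the values seen so far. The method
is \emph{non-adaptive} if the nodes depend on $\omega$ only, and \emph{linear} if
it has the form $Q_n^\omega(f)=\sum_{i=1}^n w_i^\omega f(x_i^\omega)$. Its error
at uncertainty $\delta$ is
\[
  e(A_n,\delta):=\sup_{f\in B_X}
  \inf\bigl\{\eps>0\colon \P(|A_n(f)-\Int f|>\eps)\leq\delta\bigr\}.
\]
The infima over all, over non-adaptive, and over linear methods are denoted by
\[
  e^{\MC}(n,\delta)\leq e^{\non}(n,\delta)\leq e^{\lin}(n,\delta).
\]
For the root mean squared error we write $e^{\MC}_{\rms}(n)$ and so on. In each
class, Chebyshev's inequality gives
$e(n,\delta)\leq\delta^{-1/2}e_{\rms}(n)$.

In the deterministic setting, linear rules are optimal for every such problem by
the theorem of Smolyak and Bakhvalov~\cite{Bak71}. For randomized methods the
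picture is mixed. Kunsch and Rudolf~\cite{KR19} found the order of
$e^{\MC}(n,\delta)$ for the Sobolev spaces $W_p^s([0,1]^d)$ with $s>d/p$, using a
non-linear method tuned to~$\delta$. Kunsch~\cite{Ku23} reached the same order
with stratified control variates, a rule that is linear and independent
of~$\delta$, and asked in which cases linear methods can have optimal confidence
properties. Closely related is Novak's question~\cite{Nov96} whether adaption
can help randomized methods for linear problems. For integration,
Heinrich~\cite{Hei24} showed that it can: for mean computation in
$L_p^{N_1}(L_u^{N_2})$ with $p<2<u$ the gain may be a power of~$n$.
See \cite{KNU24} for results on operators.

In this article we identify the spaces in which these effects occur. Recall that
$X$ has \emph{type 2} with constant $T\geq1$ if
\[
  \E\Bigl\|\sum_i\xi_if_i\Bigr\|^2\leq T^2\sum_i\|f_i\|^2
\]
for all finite families in $X$, where the $\xi_i$ are independent standard
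normal variables. Our main result, Theorem~\ref{thm:adaption}, states that
\emph{every} space without type~2 carries, for all $k$ and $C$, a finite
integration problem with
\begin{equation}\label{eq:intro1}
  e^{\non}(kn,1/4)> C\cdot e^{\MC}_{\rms}(n)\qquad\text{for some }n.
\end{equation}
If instead $X$ has type~2, and $X$ is separable and reflexive or $G$ is finite,
then
\begin{equation}\label{eq:intro2}
  e^{\lin}(kn,\delta)\leq
  31\,T\Bigl(1+\frac{1}{\sqrt{k\,\delta\log\delta^{-1}}}\Bigr)\,e^{\MC}(n,\delta)
\end{equation}
for all $k,n\in\N$ and $\delta\leq1/4$, see Corollary~\ref{cor:lin}. This
covers all separable reproducing kernel Hilbert spaces. In no
infinite-dimensional space can the dependence on $k$ and $\delta$ be improved,
see Theorem~\ref{thm:sharp}. So the advantage which the median-of-means has over
linear rules on $L_2$ is, in order, the largest that any method can have in a
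space of type~2.

At fixed confidence there is thus no intermediate class of spaces. Either linear
rules are optimal up to a constant for all finite problems, or even the whole
class of non-adaptive methods is not (Corollary~\ref{cor:iff}). These are
statements about all problems on a space. The problems behind \eqref{eq:intro1}
are constructed for the purpose, and a particular problem may well admit optimal
linear rules without type~2, as \cite{Ku23} shows for $p<2$.

Section~\ref{sec:tuning} treats the other feature of stratified control
variates, its independence of~$\delta$. In the worst case over all problems,
serving all $\delta\in[\dmin,1/4]$ with one method costs a factor of exact order
$\log\log\dmin^{-1}$ in cardinality, see Theorem~\ref{thm:tuning}.

For fixed $\delta$, the bound \eqref{eq:intro2} is a short combination of known
tools: Gaussian priors~\cite{Was89,Hei92}, a minimax principle~\cite{Mat93}, and
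a theorem of Hoffmann-J{\o}rgensen and Pisier~\cite{HJP76}. Our contribution
there is the dependence on~$\delta$. Related optimality results for linear
methods concern operators between Hilbert spaces with arbitrary linear
information~\cite{Nov92}, Maurey's extension theorem~\cite{Mau74}, and
estimation in Gaussian noise~\cite{DLM90,Don94}. For \eqref{eq:intro1} we follow
Heinrich's idea of first locating the large part of the input and then treating
it separately. A general space has no coordinates in which a part could be
located. Their role will be played by the derivative of a metric projection.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm of vectors and the
Frobenius norm of matrices, and $t_+:=\max\{t,0\}$. Logarithms without subscript
are natural.

\section{Linear rules in spaces of type 2}

For a centred Gaussian measure $\gamma$ on a separable Banach space $X$ let
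\[
  |u|_\gamma:=\sup\{h(u)\colon h\in X^*,\ \|h\|_{L_2(\gamma)}\leq1\}
\]
be the Cameron--Martin norm. We use three known facts.
\begin{enumerate}[(G1)]
\item For Borel sets $F$ we have
$\gamma(F-u)\leq\exp(|u|_\gamma^2/2)\,\gamma(F)^{1/2}$, and likewise for
translates of~$\gamma$. This is the Cameron--Martin
formula~\cite[Sec~2.4]{Bog98} combined with the Cauchy--Schwarz inequality.
\item Let $y\in\R^n$ be the data which a deterministic adaptive method collects
on $f\sim\gamma$. For almost every $y$, the conditional law $\gamma_y$ of $f$ is
a translate of a centred Gaussian measure and is concentrated on the inputs with
data~$y$. Its Cameron--Martin norm equals $|u|_\gamma$ for all $u$ that vanish at
the nodes belonging to~$y$. This follows by conditioning on one value at a time,
compare~\cite[Ch~6]{TWW88}.
\item If $X$ has type~2 with constant $T$ and $\mu$ is a Borel probability
measure on $B_X$, then there is a centred Gaussian measure $\gamma$ with
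$\|h\|_{L_2(\gamma)}=\|h\|_{L_2(\mu)}$ for all $h\in X^*$ and
$\int\|f\|^2\,\mathrm{d}\gamma\leq T^2$, see \cite{HJP76} or \cite[Ch~9]{LT91}.
\end{enumerate}

\begin{lemma}\label{lem:gauss}
Let $X$ be separable and reflexive, and let $\gamma$ be a centred Gaussian
measure with $\gamma(B_X)\geq8/9$. Let $\delta\in(0,1/4]$,
$\eps>e^{\MC}(n,\delta)$ and $r:=\frac12\sqrt{\log\delta^{-1}}$. Then there are a
deterministic linear rule $Q$ with $n$ nodes and $a,b\in X^*$ such that
\[
  Q-\Int=a+b,\qquad \|a\|+r\,\|b\|_{L_2(\gamma)}<5\eps .
\]
\end{lemma}
\begin{proof}
By rescaling and Fubini's theorem there is a deterministic method $A$ with $n$
nodes such that
\[
  F:=\{f\in2B_X\colon|A(f)-\Int f|>2\eps\}
\]
has measure $\gamma(F)\leq\delta$. Call $u\in B_X$ \emph{fooling} for a node set
if it vanishes on these nodes, $|u|_\gamma\leq r$, and $\Int u>4\eps$.

Suppose that every set of $n$ nodes has a fooling function. Fix data $y$ and let
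$u$ be fooling for the corresponding nodes. If $f\in B_X\setminus F$ has data $y$,
then so has $f+u$, whence $f+u\in F$. By (G1) and (G2),
\[
  \gamma_y(B_X\setminus F)\leq\gamma_y(F-u)\leq\delta^{-1/8}\,\gamma_y(F)^{1/2}.
\]
The outer terms do not involve $u$. Integrating them over $y$ and using Jensen's
inequality, we get $8/9-\delta\leq\delta^{3/8}$, which is false for
$\delta\leq1/4$.

Hence some node set has no fooling function. Let $V\subset X^*$ be the span of
its evaluations, and consider the seminorm
$p(h):=\inf_{h=a+b}(\|a\|+r\|b\|_{L_2(\gamma)})$. By the Hahn--Banach theorem
there is a linear form $u$ on $X^*$ with $|u|\leq p$ that vanishes on $V$ and whose
value at $\Int$ is the $p$-distance from $\Int$ to $V$. By reflexivity
$u\in B_X$, and $|u|_\gamma\leq r$. Since $u$ is not fooling, the distance is at
most $4\eps$.
\end{proof}

The first theorem turns any method of high confidence into a linear rule whose
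error consists of a bounded part and a part with small second moment.

\begin{theorem}\label{thm:lin}
Let $X$ have type~2 with constant $T$. Assume that $X$ is separable and
reflexive, or that $G$ is finite. For $n\in\N$, $\delta\in(0,1/4]$ and
$\eps>e^{\MC}(n,\delta)$ there is a linear Monte Carlo rule $Q_n$ with
\[
  \sup_{f\in B_X}\E\bigl(|Q_n(f)-\Int f|-5\eps\bigr)_+^2\leq\sigma^2,
  \qquad\sigma:=\frac{30\,T\eps}{\sqrt{\log\delta^{-1}}}\,.
\]
\end{theorem}
\begin{proof}
If $G$ is finite, replace $X$ by its quotient modulo the common kernel of $\Int$
and all evaluations. The quotient is finite-dimensional and has type~2 with
constant~$T$. It has the same minimal errors, because the open unit ball is mapped
onto the open unit ball and methods can be rescaled. So we may assume that $X$ is
separable and reflexive. Then $B_X$ is weakly compact and metrizable, and its weak
Borel sets are the usual ones.

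For a deterministic linear rule $Q$ with $n$ nodes, the function
$\psi_Q(f):=(|Q(f)-\Int f|-5\eps)_+^2$ is weakly continuous on $B_X$. It suffices
to find a convex combination of such functions that is everywhere smaller than
$\sigma^2$. Suppose there is none. Separating their convex hull from the open
convex set $\{\psi\colon\max\psi<\sigma^2\}$ in $C(B_X)$ yields a probability
measure $\mu$ on $B_X$ with $\int\psi_Q\,\mathrm{d}\mu\geq\sigma^2$ for all $Q$.

By (G3) and scaling, there is $\gamma$ with
$\|h\|_{L_2(\mu)}=3T\|h\|_{L_2(\gamma)}$ for all $h$ and
$\int\|f\|^2\,\mathrm{d}\gamma\leq1/9$, so that $\gamma(B_X)\geq8/9$. Take
$Q,a,b$ from Lemma~\ref{lem:gauss}. Then $\psi_Q\leq b^2$ on $B_X$, and
$\|b\|_{L_2(\mu)}<15\,T\eps/r=\sigma$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:lin}
Under the assumptions of Theorem~\ref{thm:lin}, the bound \eqref{eq:intro2} holds
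for all $k\in\N$. Moreover,
\[
  e^{\lin}_{\rms}(n)\leq31\,T\,e^{\MC}(n,1/4)\leq62\,T\,e^{\MC}_{\rms}(n).
\]
\end{corollary}
\begin{proof}
Write $Q_n(f)-\Int f=Y+Z$ with $|Y|\leq5\eps$ and $\E Z^2\leq\sigma^2$. Since
$5\eps+\sigma\leq31\,T\eps$, the second claim follows. By Chebyshev's inequality,
the average of $k$ independent copies of $Q_n$ has error at most
$5\eps+\sigma+\sigma/\sqrt{k\delta}$ with probability at least $1-\delta$.
\end{proof}

The second theorem shows that \eqref{eq:intro2} is sharp. For the sample mean,
the slow tail decay on $L_2$ is well known, see Catoni~\cite{Cat12}. We need it for
arbitrary random nodes and weights.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For every
infinite-dimensional $X$, $k\in\N$ and $\delta\in(0,1/32]$ there are a finite
integration problem on $X$ and $n\in\N$ with
\[
  e^{\lin}(kn,\delta)>\frac{c}{\sqrt{k\,\delta\log\delta^{-1}}}\;e^{\non}(n,\delta).
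\]
\end{theorem}
\begin{proof}
Let $L_2^N$ be the $L_2$-space of the uniform distribution on $N$ points. We claim
that for $m\geq1/\delta$ and sufficiently large $N$, integration on $L_2^N$
satisfies
\begin{equation}\label{eq:L2}
  e^{\lin}(m,\delta)\geq\eps:=\frac{1}{33\sqrt{m\delta}}\,.
\end{equation}
Suppose $e(Q_m,\delta)<\eps$, and let $w_x$ be the total weight of the node $x$.
The input $f=1$ shows that $\sum_x|w_x|\geq1/2$ with probability at least $3/4$. On
this event,
\begin{equation}\label{eq:weights}
  \sum_{x\colon|w_x|\geq1/(4m)}\min\{|w_x|,1\}\geq1/4 .
\end{equation}
Choose the values $f(x)$ independently. With probability $1-32\delta$ let
$f(x)=0$, and otherwise let $f(x)=\pm2\eps/\max\{U,1/(4m)\}$, with a fair sign and
$U$ uniform on $[0,1]$. Then $\E f(x)^2\leq1024\,m\delta\eps^2<1$. For large $N$,
the law of large numbers gives $\|f\|\leq1$ and $|\Int f|<\eps$ with probability at
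least $1-\delta$.

For $|w|\geq1/(4m)$ we have $\P(|wf(x)|\geq2\eps)=32\delta\min\{|w|,1\}$. So for
fixed weights with \eqref{eq:weights}, L\'evy's inequality gives
\[
  \P(|Q_m(f)|\geq2\eps)\geq\tfrac12\,\P\bigl(\max_x|w_xf(x)|\geq2\eps\bigr)
  \geq\tfrac12(1-e^{-8\delta})\geq\tfrac72\,\delta .
\]
Thus, with probability at least $\frac34\cdot\frac72\delta-\delta>\delta$, the input
lies in the unit ball and the error exceeds $\eps$. This contradiction proves
\eqref{eq:L2}.

For large $n$, the median-of-means has error $O(\sqrt{n^{-1}\log\delta^{-1}})$ on
$L_2^N$ with an absolute constant, see \cite[Sec~3.1]{KR19}. We take $m=kn$.
Finally, Dvoretzky's theorem, applied in $X^*$, gives a linear map $X\to L_2^N$
under which the image of $B_X$ lies between half the unit ball and the unit ball.
This transfers both bounds to $X$ with the loss of a factor~$2$.
\end{proof}

\section{Lower bounds without type 2}

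This section is devoted to the main result.

\begin{theorem}\label{thm:adaption}
Let $X$ be a real Banach space that is not of type~2, and let $k\in\N$ and
$C\geq1$. Then there are a finite integration problem on $X$, an integer $n$, and
$\eps>0$ such that
\[
  e^{\MC}_{\rms}(n)\leq\eps\qquad\text{and}\qquad e^{\non}(kn,1/4)\geq C\eps .
\]
The integer $n$ can be made arbitrarily large, and the lower bound already holds
on a finite-dimensional subspace of $X$.
\end{theorem}

In the problem we construct, the quadrature error is caused by a vector $z$ from a
convex body $K\subset\R^m$. It can be probed only through a perturbation of unknown
covariance, which conceals the amplitude of~$z$. A single probe will nevertheless
reveal a small set of directions that essentially contains~$z$, and an adaptive
method then selects a rule which is insensitive to these directions.

We start with the choice of $K$, by an extremal argument in the manner of John's
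ellipsoid. Write $|x|_*:=\max_{z\in K}\ip{x}{z}$.

\begin{lemma}\label{lem:position}
Let $X$ not be of type~2, and let $\alpha>0$. Then there are a finite-dimensional
subspace $E\subset X$, a linear surjection $v\colon E\to\R^m$, and a finitely
supported probability measure $\mu$ on $K:=v(B_E)$ such that
\begin{enumerate}[(i)]
\item $|z|\leq1$ for all $z\in K$,
\item $\Sigma:=\int zz^\top\mathrm{d}\mu$ is diagonal and positive definite, with
$\tr\Sigma=1$,
\item $\E|\zeta|_*^2\leq\alpha^2$ for $\zeta\sim\mathcal N(0,\Sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first find $E$ and $h_1,\dots,h_M\in E^*$ with
\begin{equation}\label{eq:cotype}
  \sum_i\|h_i\|^2=1,\qquad\E\Bigl\|\sum_i\xi_ih_i\Bigr\|^2\leq\alpha^2 .
\end{equation}
If $X$ contains $2$-isomorphic copies of $\ell_1^M$ for all $M$, take scaled
coordinate functionals of such a copy. The expectation is then $O(M^{-1}\log M)$.
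Otherwise $X$ is $K$-convex by Pisier's theorem~\cite{Pis82}, and a $K$-convex space
has type~2 whenever its dual has cotype~2. So $X^*$ is not of cotype~2, that is,
\eqref{eq:cotype} can be achieved in $X^*$ for every $\alpha>0$. (The Gaussian and
Rademacher notions of type and cotype agree, see \cite[Ch~9]{LT91}.) Restrict such
functionals to a finite-dimensional subspace on which they almost attain their norms.

Let $v_0:=(h_1,\dots,h_M)$ and $K_0:=v_0(B_E)$. Choose $S$ in the compact set
$\operatorname{conv}\{zz^\top\colon z\in K_0\}$ for which $\tau:=\tr S^{1/2}$ is
maximal. We have $\tau\geq1$. Indeed, pick $z_i\in K_0$ with $i$-th coordinate
$\|h_i\|$, and let $Z$ be the matrix with columns $\|h_i\|z_i$. Then $ZZ^\top$ is
admissible, and $\tr(ZZ^\top)^{1/2}\geq\tr Z=1$.

For $z\in K_0$ consider $S_t:=(1-t)S+t\,zz^\top$. If $z$ were not in the range
of~$S$, then $S_t$ would have an additional non-zero eigenvalue of order~$t$. This
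would give $\tr S_t^{1/2}\geq\sqrt{1-t}\,\tau+c\sqrt t>\tau$ for some $c>0$ and small
$t>0$. Hence $S$ is invertible on the span of $K_0$, which we identify with $\R^m$ by
an orthonormal eigenbasis. Differentiating $\tr S_t^{1/2}$ at $t=0$ now shows
$\ip{S^{-1/2}z}{z}\leq\tau$ for all $z\in K_0$.

Put $v:=\tau^{-1/2}S^{-1/4}v_0$, and let $\mu$ be the image under
$\tau^{-1/2}S^{-1/4}$ of a finitely supported measure on $K_0$ that
represents~$S$. Then (i) holds, and $\Sigma=S^{1/2}/\tau$ satisfies (ii). Since
$\Sigma^{1/2}v=v_0/\tau$, property (iii) follows from \eqref{eq:cotype}.
\end{proof}

The next lemma replaces the search for large coordinates. If $K$ is a
cross-polytope, then $J(y)$ is a smoothed version of the projection that deletes
the large coordinates of~$y$.

\begin{lemma}\label{lem:jacobian}
In the situation of Lemma~\ref{lem:position}, let $\lambda>0$. There is a Lipschitz
map $J$ from $\R^m$ to the symmetric matrices with spectrum in $[0,1]$ such that, for
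all $y\in\R^m$ and $z\in K$,
\[
  \int_0^1\ip{z}{J(y+uz)z}\,\mathrm{d}u\leq2\lambda,
  \qquad
  \tr\bigl(\Sigma(I-J(y))\bigr)\leq\frac{\alpha}{\lambda}\Bigl(1+\frac{|y|^2}{2}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the Euclidean projection onto the compact convex set
$\{|\cdot|_*\leq\lambda\}$. It is bounded, $1$-Lipschitz, and the gradient of a convex
function. Put $\bar\pi(y):=\E\pi(y+\zeta)$ with $\zeta\sim\mathcal N(0,\Sigma)$, and
let $J$ be the derivative of $\bar\pi$. Then $J$ is Lipschitz and symmetric with
spectrum in $[0,1]$. The integral equals $\ip{z}{\bar\pi(y+z)-\bar\pi(y)}$, which is
at most $2\lambda$.

Let $x:=y+\zeta$. Since $\lambda\zeta/|\zeta|_*$ belongs to the set onto which we
project,
\[
  \frac{\lambda}{|\zeta|_*}\ip{\zeta}{x-\pi(x)}\leq\ip{\pi(x)}{x-\pi(x)}
  \leq\frac{|x|^2}{4}\leq\frac{|y|^2+|\zeta|^2}{2}\,.
\]
Gaussian integration by parts gives
$\tr(\Sigma(I-J(y)))=\E\ip{\zeta}{x-\pi(x)}$. We conclude by the Cauchy--Schwarz
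inequality and $\E|\zeta|^4\leq3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaption}]
\emph{Step 1: Constants.} Put $\kappa:=5k$ and $R:=20000\,C$. Fix an integer
$N\geq320\,R^4\kappa^2(16\kappa)^4$, and define positive numbers by
\[
  \beta^2:=\frac{1}{320\,\kappa R^2},\qquad
  \eta^2:=\frac{1}{8(2\kappa+1)NR^2},\qquad
  \lambda:=\frac{\eta^2}{192\,\kappa}\,.
\]
Choose $\alpha>0$ so small that
\begin{equation}\label{eq:alpha}
  16\kappa\,\Bigl(\frac{40\,\kappa\alpha}{\beta^2\lambda}\Bigr)^{1/4}\leq\frac\eta2\,.
\end{equation}
Take $E,v,K,\mu,\Sigma$ and $J$ from the two lemmas. Write
$\|x\|_\mu^2:=\int\ip{x}{z}^2\,\mathrm{d}\mu(z)=\ip{x}{\Sigma x}$.

\emph{Step 2: Error directions that cannot cancel.} Let $\theta\in\R^m$ have
independent coordinates, equal to $1-8\kappa$ with probability $1/(8\kappa)$ and
equal to $1$ otherwise. They are centred, so that
$\E\ip{\theta}{x}^2\leq8\kappa|x|^2$ and $\E\ip{\theta}{x}^4\leq3(8\kappa)^4|x|^4$.
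Let $\Theta$ be the set of outcomes with
\begin{equation}\label{eq:Theta}
  \sum_{i\colon\theta_i\neq1}\Sigma_{ii}\leq\frac1{2\kappa}
  \qquad\text{and}\qquad
  \int\ip{\theta}{z}^4\,\mathrm{d}\mu(z)\leq(16\kappa)^4 .
\end{equation}
By Markov's inequality, $\Theta$ has probability at least
$1-\frac14-\frac3{16}>\frac12$. From now on $\theta$ is conditioned on $\Theta$, so that
\begin{equation}\label{eq:moments}
  \E\ip{\theta}{x}^2\leq16\kappa|x|^2,\qquad
  \E\ip{\theta}{x}^4\leq(16\kappa)^4|x|^4 .
\end{equation}
Any $\kappa$ or fewer elements $\theta^{j}\in\Theta$ are all equal to $1$ on a common
set of coordinates of $\Sigma$-weight at least $1/2$. Hence
\begin{equation}\label{eq:nocancel}
  \Bigl\|\sum_js_j\theta^{j}\Bigr\|_\mu^2\geq\frac12
  \qquad\text{whenever }\sum_js_j=1 .
\end{equation}

\emph{Step 3: Packets.} Let $\mathcal C\ni0$ be a finite Euclidean $\eta/2$-net in
the ellipsoid $\{\|\cdot\|_\mu\leq\beta\}$, and let $U\subset(0,1]$ be an equidistant
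grid. Lemma~\ref{lem:noise} provides disjoint sets $\Gamma_u$ for $u\in U$ and
$\Gamma_{\theta,c}$ for $(\theta,c)\in\Theta\times\mathcal C$ in some $\R^D$. Since
$J$ is bounded and Lipschitz, we can choose first the grid and then the accuracy in
that lemma such that
\begin{equation}\label{eq:small}
  \E\ip{z}{J(uz+Wg)z}\leq3\lambda
  \qquad\text{for all }z\in K,\ W\in\R^{m\times D},\ |W|\leq1,
\end{equation}
where $u$ is uniform on $U$ and $g$ is uniform on $\Gamma_u$. Indeed, for $u$ uniform
on $[0,1]$ and an independent standard Gaussian vector $g$, the expectation is at most
$2\lambda$ by Lemma~\ref{lem:jacobian}.

For variables $t\in\R$, $z\in\R^m$ and $(W,w)\in H:=\R^{m\times D}\times\R^D$ we
define two kinds of \emph{packets}:
\begin{align*}
  \text{probes}\quad& uz+Wg, && u\in U,\ g\in\Gamma_u,\\
  \text{rules}\quad& t+\ip{\theta-c}{z}+\eta\ip{w}{g},
    && \theta\in\Theta,\ c\in\mathcal C,\ g\in\Gamma_{\theta,c}.
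\end{align*}

\emph{Step 4: The problem on $X$.} Lemma~\ref{lem:split} gives a subspace
$Z=E\oplus\iota H\oplus Y$ of finite codimension. For $f=e+\iota(W,w)+f_Y\in Z$ put
$z:=v(e)$. This makes $z,W,w$ bounded linear functions on $Z$, and we extend them by
zero on a complement of $Z$. Fix any integer $q\geq\max\{m,\operatorname{codim}Z\}$, put
$n:=5q$, and pad all packets with zeros to length~$q$.

We split the packets by polynomial secret sharing~\cite{Sha79,BM85}. Each packet
$P\in\R^q$ receives its own mask $r\in\R^q$, and its \emph{shares} are the numbers
\[
  \sum_{i=1}^q r_i\,x^{i-1}+\sum_{i=1}^qP_i\,x^{q+i-1},\qquad x=1,\dots,2q .
\]
By Vandermonde's determinant, the $2q$ shares determine $P$ linearly, whereas no
non-trivial combination of at most $q$ shares is free of $r$. Let the vector
consisting of $t$ and all masks be $\Lambda\varphi(f)$. Here $\varphi$ is a bounded
linear map on $X$ which vanishes on $E+\iota H$ and whose restriction to $Y$ is
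surjective. The number $\Lambda>0$ will be fixed in Step~6.

The evaluations of our problem are all the shares, together with at most $q$
functionals whose common kernel is $Z$. We put $\Int f:=t$. The sets $\Gamma$ have
mean zero, so averaging packets shows that $z$, and then $t$, is a linear combination
of evaluations. Multiplying evaluations by non-zero constants changes no minimal
error, and in this way $\Int$ becomes the mean over a subset of the nodes. So this is
a finite integration problem.

\emph{Step 5: An adaptive method.} Assume first that $z\in K$ and $|W|,|w|\leq1$. Read
a random probe $y=uz+Wg$ as in \eqref{eq:small}, and note that $\E|y|^2\leq3$. Draw
$\theta$ independently and put $c^*:=(I-J(y))\theta$. On the event
$\mathcal B:=\{\|c^*\|_\mu>\beta\}$ let $c:=0$. Otherwise choose $c\in\mathcal C$ with
$|c-c^*|\leq\eta/2$. Return the rule belonging to a uniformly drawn
$g'\in\Gamma_{\theta,c}$. The error is at most
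\[
  |\ip{\theta}{J(y)z}|+\frac\eta2+|\ip{\theta}{z}|\,\mathbf 1_{\mathcal B}
  +\eta\,|\ip{w}{g'}| .
\]
By \eqref{eq:moments}, \eqref{eq:small} and $|Jz|^2\leq\ip{z}{Jz}$, the first term has
$L_2$-norm at most $\sqrt{48\kappa\lambda}=\eta/2$. By \eqref{eq:moments} and
Lemma~\ref{lem:jacobian},
\[
  \E\|c^*\|_\mu^2\leq16\kappa\,\E\tr\bigl(\Sigma(I-J(y))^2\bigr)
  \leq16\kappa\,\E\tr\bigl(\Sigma(I-J(y))\bigr)\leq\frac{40\,\kappa\alpha}{\lambda}\,.
\]
So the third term has $L_2$-norm at most $16\kappa\,\P(\mathcal B)^{1/4}\leq\eta/2$, by
\eqref{eq:moments}, Markov's inequality and \eqref{eq:alpha}. The last term has
$L_2$-norm at most $\sqrt2\,\eta$. The total is below $3\eta$, and $4q$ nodes were used.

For general $f\in B_X$, first evaluate the functionals that define $Z$. From their
values choose $f_0$ with $f-f_0\in Z$ and $\|f_0\|\leq2$. This can be done
continuously by the Bartle--Graves theorem, see~\cite{Mic56}. By
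Lemma~\ref{lem:split}, the method above applies to $(f-f_0)/36$. Therefore, for every
$\Lambda$,
\[
  e^{\MC}_{\rms}(n)\leq\eps:=108\,\eta .
\]

\emph{Step 6: Non-adaptive methods.} Let $e_1,\dots,e_N\in B_E$ be independent,
finitely valued, and such that $z_i:=v(e_i)$ has law $\mu$. Independently of these and
of each other, take standard normal variables $\xi_i$, vectors
$b_1,\dots,b_N,w\sim\mathcal N(0,I_D/D)$, and a centred Gaussian vector $f_Y$ in a
finite-dimensional subspace of $Y$ with $\E\|f_Y\|\leq1$ and $\varphi(f_Y)$
non-degenerate. Put
\[
  F:=\frac1N\sum_{i=1}^N\xi_ie_i
    +\iota\Bigl(\frac1N\sum_{i=1}^Nz_ib_i^\top,\,w\Bigr)+f_Y .
\]
Then $\E\|F\|\leq4$, so that $F/40\in B_X$ with probability at least $0.9$.

Fix a set of at most $kn=\kappa q$ nodes. Call a packet \emph{open} if more than $q$ of
its shares are among them. At most $\kappa$ packets are open. Condition on
$e_1,\dots,e_N$, which makes $F$ a centred Gaussian vector. Given also the function
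values, $\Int F$ is normal. Its variance $V_\Lambda$ is the least mean squared error of
a linear predictor, so it has the form
\[
  V_\Lambda=\min_a\bigl(|p_0(a)|^2+\Lambda^2|p_1(a)|^2\bigr).
\]
Here $a$ is the vector of weights, the affine maps $p_0,p_1$ do not depend on
$\Lambda$, and $p_1(a)=0$ means that the prediction error is free of $t$ and of all
masks. The range of $(p_0,p_1)$ is closed. Hence, as $\Lambda\to\infty$, the variance
$V_\Lambda$ increases to $V_\infty:=\inf\{|p_0(a)|^2\colon p_1(a)=0\}$, where
$\inf\emptyset=\infty$.

A predictor with $p_1(a)=0$ is a linear function of the open packets. It applies
coefficients $s_j$ with $\sum_js_j=1$ to the open rules $(\theta^j,c^j,g'_j)$, and
vectors $d_l\in\R^m$ to the open probes $(u_l,g_l)$. With
$\vartheta:=\sum_js_j(\theta^j-c^j)$ and $d_{li}:=\ip{d_l}{z_i}$, its error is
\[
  \frac1N\sum_{i=1}^N\Bigl[\xi_i\Bigl(\ip{\vartheta}{z_i}+\sum_lu_ld_{li}\Bigr)
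    +\Bigl\langle b_i,\sum_ld_{li}g_l\Bigr\rangle\Bigr]
  +\eta\Bigl\langle w,\sum_js_jg'_j\Bigr\rangle .
\]
Write $\|x\|_N^2:=\frac1N\sum_i\ip{x}{z_i}^2$. By Lemma~\ref{lem:noise}(ii) and the
Cauchy--Schwarz inequality, the mean square of this error is at least
\begin{multline}\label{eq:variance}
  \frac1{N^2}\sum_{i=1}^N\Bigl[\Bigl(\ip{\vartheta}{z_i}+\sum_lu_ld_{li}\Bigr)^2
    +\frac12\sum_ld_{li}^2\Bigr]+\frac{\eta^2|s|^2}{2}\\
  \geq\frac{\|\vartheta\|_N^2}{(2\kappa+1)N}+\frac{\eta^2|s|^2}{2}\,.
\end{multline}

We now use that the nodes, and thus the $\theta^j$ and $c^j$, were fixed before the
$z_i$ were drawn. Let $\Delta$ be the difference between the Gram matrices of the
$\theta^j$ with respect to $\|\cdot\|_N$ and $\|\cdot\|_\mu$. By \eqref{eq:Theta},
$\E|\Delta|^2\leq\kappa^2(16\kappa)^4/N$. Further,
$\E\sum_j\|c^j\|_N^2\leq\kappa\beta^2$. By Markov's inequality, with probability at
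least $0.9$,
\begin{equation}\label{eq:good}
  |\Delta|\leq\frac1{4R^2}\qquad\text{and}\qquad
  \sum_j\|c^j\|_N^2\leq\frac1{16R^2}\,.
\end{equation}
On this event, \eqref{eq:nocancel} shows that $\|\vartheta\|_N\geq\frac12-\frac14$
whenever $|s|\leq R$. By the choice of $\eta$, the right-hand side of
\eqref{eq:variance} is then at least $\eta^2R^2/2$. For $|s|>R$ the same holds by its
last term. Thus $V_\infty\geq\eta^2R^2/2$.

There are only finitely many node sets and tuples $(e_i)$. So we can fix $\Lambda$ such
that \eqref{eq:good} always implies $V_\Lambda\geq\eta^2R^2/4$. A normal variable lies
within half a standard deviation of a given number with probability less than $0.4$.
Consequently, for every deterministic non-adaptive method with $kn$ nodes, with
probability at least $1-0.1-0.1-0.4>1/4$ the input $F/40$ lies in $B_X$ and the error
exceeds $\eta R/160$. Fubini's theorem gives
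$e^{\non}(kn,1/4)\geq\eta R/160\geq C\eps$.
\end{proof}

\begin{corollary}\label{cor:iff}
For a real Banach space $X$ and $\delta\in(0,1/4]$ the following are equivalent.
\begin{enumerate}[(a)]
\item $X$ has type~2.
\item There is $C$ such that $e^{\lin}(n,\delta)\leq C\,e^{\MC}(n,\delta)$ for all
finite integration problems on $X$ and all $n$.
\item There are $C$ and $k$ such that $e^{\non}(kn,\delta)\leq C\,e^{\MC}(n,\delta)$ for
all finite integration problems on $X$ and all $n$.
\end{enumerate}
The same equivalence holds for the root mean squared error.
\end{corollary}
\begin{proof}
Corollary~\ref{cor:lin} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial.
Theorem~\ref{thm:adaption} and Chebyshev's inequality give (c)$\Rightarrow$(a).
\end{proof}

As in \cite{Hei24}, the finite examples can be joined to a single one.

\begin{corollary}\label{cor:single}
If $X$ is not of type~2, then there is an integration problem on $X$ with countable
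domain, together with $n_l\to\infty$ and $\eps_l>0$, such that
$e^{\MC}_{\rms}(n_l)\leq\eps_l$ and $e^{\non}(l\,n_l,1/4)\geq l\,\eps_l$ for all
$l\in\N$.
\end{corollary}
\begin{proof}
We construct finite integration problems $\Int_l$ on disjoint domains and put
$\Int:=\sum_l2^{-l}\Int_l$. At stage $l$, split $X=F_l\oplus X_l$. Here $F_l$ is
finite-dimensional and contains the subspaces that carry the earlier lower bounds, and
all earlier evaluations vanish on the closed subspace $X_l$. Let $P_l$ be the projection
onto $X_l$. As $X_l$ is not of type~2, Theorem~\ref{thm:adaption} applies to it, with
$k=2l$, $C=2l\|P_l\|$, and $n$ larger than $l$ and than the number of earlier nodes.
Compose this problem with $c_lP_l$. Choose $c_l>0$ so small that the evaluations have
norm at most $1$ and $\|\Int_l\|\leq\eps_i$ for all $i<l$. Put $n_l:=2n$ and
$\eps_l:=2^{1-l}c_l\|P_l\|\eps$.

With $n_l$ nodes we compute the earlier terms of $\Int$ exactly and the $l$-th term with
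error $\eps_l/2$. The later terms contribute at most $\eps_l/2$. On the subspace that
carries the $l$-th lower bound, the evaluations of all other stages vanish. So this lower
bound persists, and it equals $2^{-l}c_lC\eps=l\,\eps_l$.
\end{proof}

\section{Methods that are not tuned to the confidence level}
\label{sec:tuning}

The quantity $e^{\MC}(n,\delta)$ permits a different method for each $\delta$. On
$W_p^s([0,1]^d)$ with $s>d/p$ this freedom gains only a constant
factor~\cite{Ku23}. We now determine what it is worth in general. Part (a) below adapts
the intersection of confidence intervals from~\cite{DLLO16}. Part (b) shows that this
simple device is optimal.

\begin{theorem}\label{thm:tuning}
\begin{enumerate}[(a)]
\item For every problem, $n\in\N$, $\dmin\in(0,1/4]$ and $\tau>0$, there is a method $A$
of cardinality at most $21\,n\log_2\log_2\dmin^{-1}$ with
\[
  e(A,\delta)\leq2\,e^{\MC}(n,\delta)+\tau\qquad\text{for all }\delta\in[\dmin,1/4].
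\]
\item Let $C\geq1$, and let $\dmin$ be sufficiently small in terms of $C$. For every
$n\in\N$ there is a finite integration problem on a Hilbert space such that each method
$A$ of cardinality at most $\frac{n}{40}\log\log\dmin^{-1}$ satisfies
\[
  e(A,\delta)>C\,e^{\lin}(n,\delta)\qquad\text{for some }\delta\in[\dmin,1/4].
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\delta_j:=2^{-2^j}$, and let $J$ be the largest index with
$\delta_J\geq\dmin$. For $1\leq j\leq J$ take a method of cardinality $n$ whose error
exceeds $\eps_j:=e^{\MC}(n,\delta_j)+\tau/2$ with probability at most $\delta_j$. The
median of $21$ independent copies fails with probability at most
$\frac12(4\delta_j(1-\delta_j))^{21/2}\leq\delta_{j+1}/2$, see \cite[Sec~3.1]{KR19}. Let
$I_j$ be the closed interval of radius $\eps_j$ around this median. Return the midpoint of
$I_i\cap\dots\cap I_J$ for the least $i$ that makes this set non-empty.

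Let $\delta_{j+1}<\delta\leq\delta_j$. With probability at least $1-\delta_{j+1}$, all of
$I_j,\dots,I_J$ contain $\Int f$. Then the output lies in $I_j$, and the error is at most
$2\eps_j\leq2e^{\MC}(n,\delta)+\tau$.

(b) Now put
\[
  J:=\lfloor\log\log\dmin^{-1}\rfloor,\quad B:=\lceil10\,C\rceil,\quad
  R:=JB^{J+1},\quad M_j:=R^{2^{j+2}},\quad\delta_j:=M_j^{-1/2}.
\]
For small $\dmin$ we have $J\geq4$ and $\log\log\delta_J^{-1}\leq J$, so that
$\delta_1,\dots,\delta_J\in[\dmin,1/4]$. The domain has levels $j=1,\dots,J$. Level $j$
has $M_j$ cells, and each cell has $n$ nodes. The functions are
\[
  f(j,i,l):=R\,t+B^ja_j+R\,v_{ji}+\Lambda\,r_{jil},\qquad i\leq M_j,\ l\leq n,
\]
subject to $a_1=0$, $\sum_iv_{1i}=0$, and $\sum_lr_{jil}=0$ for each cell. The norm is the
Euclidean norm of $(t,a,v,r)$, and $\Lambda$ will be large. The mean over the first level is
$\Int f:=Rt$. The average over a random cell of level $j$ has error $B^ja_j+Rv_{ji}$, and
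$\P(R|v_{ji}|>1)\leq R^2/M_j\leq\delta_j$. Hence
\begin{equation}\label{eq:levels}
  e^{\lin}(n,\delta_j)\leq2B^j .
\end{equation}

Run $A$ on the random input $f_0$ for which $r$ is uniform in the ball of radius $1/2$ of
its subspace and $t,a,v$ vanish. Call a cell \emph{read} if all its nodes get evaluated, and
let $k_j$ be the number of read cells of level $j$. Then $\sum_jk_j\leq J/32$. The quantities
$s_j:=\sum_{i\leq j}2^{i-j}k_i$ add up to at most $J/16$. So there is $j$ with
$\E s_j\leq1/16$, and thus $\P(s_j\leq1/8)\geq1/2$.

There are at most $4^J$ possible vectors $(k_1,\dots,k_j)$, and each is realized by at most
$\prod_{i\leq j}M_i^{k_i}=M_j^{s_j}$ sets of cells. Hence there is one set $V$ which equals
the set of read cells of the levels $1,\dots,j$ with probability at least
\[
  p_j:=\tfrac12\,4^{-J}M_j^{-1/8}>2\delta_j .
\]
By symmetry we may assume that, with probability at least $p_j/2$, this event occurs and the
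output is non-positive.

Let $h:=B^{j+1}/4$. Define $f^*$ by $t=h/R$, by $a_i=-hB^{-i}$ for $i>j$, and by $v=-h/R$
on $V$. Put $v=h/R$ on as many other cells of the first level as the constraint requires, and
let all remaining coordinates be zero. Then $\Int f^*=h$ and
$\|f^*\|^2\leq3h^2B^{-2(j+1)}\leq1/4$. Moreover, $f^*$ vanishes on $V$ and on all levels
above $j$.

Let $S$ be a node set such that $f^*$ vanishes on every cell contained in $S$. Each other
cell has a node outside $S$. So on $S$ the function $f^*$ coincides with some $\Lambda r^*$,
where $r^*$ satisfies the constraints and $|r^*|=O(1/\Lambda)$. Therefore the total variation
distance between the restrictions of $f_0$ and of $f_0+f^*$ to $S$ tends to zero as
$\Lambda\to\infty$. The event that $A$ evaluates exactly the set $S$ and returns a
non-positive number depends only on $\omega$ and on this restriction.

There are finitely many triples $(j,V,S)$. So we can fix $\Lambda$, independently of $A$, such
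that the sum of these distances over $S$ is always smaller than $p_j/2-\delta_j$. On the input
$f_0+f^*\in B_X$, whose integral is $h$, the output is then non-positive with probability
larger than $\delta_j$. Thus $e(A,\delta_j)\geq h>2CB^j$, and \eqref{eq:levels} completes the
proof.
\end{proof}

\begin{remark}[Scope]
All results assume continuous evaluations and fixed cardinality. In particular, they do not
cover the low smoothness regime $s<d/p$ of~\cite{Ku23}. We also do not determine how the best
constants in Corollary~\ref{cor:iff} depend on the type~2 constant.
\end{remark}

\appendix
\section{Auxiliary lemmas}

The first lemma lets exact function values imitate Gaussian noise.

\begin{lemma}\label{lem:noise}
Let $m,\kappa,M\in\N$ and $\tau>0$. There are $D\in\N$ and disjoint finite sets
$\Gamma_1,\dots,\Gamma_M\subset\R^D$ with the following properties, where $g$ is uniform on any
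one of the sets and $\xi\sim\mathcal N(0,I_D)$.
\begin{enumerate}[(i)]
\item $\E g=0$, and $\E\ip{w}{g}^2\leq2|w|^2$ for all $w\in\R^D$.
\item $|\sum_js_jg_j|^2\geq\frac D2|s|^2$ for all real coefficients and any $\kappa$ or fewer
distinct vectors $g_j$ from the union of the sets.
\item $|\E\psi(Wg)-\E\psi(W\xi)|\leq\tau$ for all $W\in\R^{m\times D}$ with $|W|\leq1$ and all
$1$-Lipschitz functions $\psi\colon\R^m\to[-1,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each set draw $D^2$ independent standard Gaussian vectors, and let $D\to\infty$. The
following statements hold in probability. The sample means tend to zero in norm, and the sample
covariances approach $I_D$ in operator norm. By a union bound, $\ip{g}{g'}/D$ tends to $1$ for
$g=g'$ and to $0$ otherwise, uniformly over all pairs. By the Vapnik--Chervonenkis inequality,
the empirical measure of each half-space differs from its Gaussian measure by $O(D^{-1/2})$,
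uniformly over all half-spaces.

Fix realizations along which all these deviations tend to zero, and subtract from each set its
mean. Then (i) and (ii) hold for large $D$. Further, the distribution function of $\ip{w}{g}$
tends to the standard normal one, uniformly over unit vectors~$w$. Suppose that (iii) fails for
infinitely many $D$, with matrices $W_D$. Along a subsequence, $W_DW_D^\top$ converges to some
$S$. By the Cram\'er--Wold theorem, both $W_Dg$ and $W_D\xi$ then converge weakly to
$\mathcal N(0,S)$. This is a contradiction, because the bounded Lipschitz distance metrizes
weak convergence.
\end{proof}

The second lemma is a standard consequence of Dvoretzky's theorem, which says that every
infinite-dimensional Banach space contains almost isometric copies of all finite-dimensional
Hilbert spaces, see \cite[Ch~9]{LT91}.

\begin{lemma}\label{lem:split}
Let $X$ be infinite-dimensional, $E\subset X$ a finite-dimensional subspace, and $H$ a
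finite-dimensional Hilbert space. There are a linear injection $\iota\colon H\to X$ of norm at
most $1$ and a closed subspace $Y$ of finite codimension such that
\[
  \max\{\|e\|,|h|\}\leq12\,\|e+\iota h+y\|\qquad\text{for }e\in E,\ h\in H,\ y\in Y.
\]
\end{lemma}
\begin{proof}
Choose finitely many unit functionals with $\max_i|\phi_i(e)|\geq\|e\|/2$ on $E$. Their common
kernel $Y_0$ satisfies $\|e\|\leq2\|e+y\|$ for $y\in Y_0$. Dvoretzky's theorem gives
$\iota\colon H\to Y_0$ with $|h|/2\leq\|\iota h\|\leq|h|$. Repeat the first step with
$E+\iota H$ in place of $E$ to obtain $Y$. For $f=e+\iota h+y$ we get in turn
$\|e+\iota h\|\leq2\|f\|$, $\|e\|\leq4\|f\|$ and $\|\iota h\|\leq6\|f\|$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bak71} N.~S.~Bakhvalov. On the optimality of linear methods for operator
approximation in convex classes of functions. \emph{USSR Comput. Math. Math. Phys.} 11, 1971.

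\bibitem{BM85} G.~R.~Blakley and C.~Meadows. Security of ramp schemes. In \emph{Advances in
Cryptology, CRYPTO 84}. Springer, 1985.

\bibitem{Bog98} V.~I.~Bogachev. \emph{Gaussian Measures}. AMS, 1998.

\bibitem{Cat12} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation
study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48, 2012.

\bibitem{DLLO16} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I.~Oliveira. Sub-Gaussian mean
estimators. \emph{Ann. Statist.} 44, 2016.

\bibitem{Don94} D.~L.~Donoho. Statistical estimation and optimal recovery.
\emph{Ann. Statist.} 22, 1994.

\bibitem{DLM90} D.~L.~Donoho, R.~C.~Liu, and B.~MacGibbon. Minimax risk over hyperrectangles,
and implications. \emph{Ann. Statist.} 18, 1990.

\bibitem{Hei92} S.~Heinrich. Lower bounds for the complexity of Monte Carlo function
approximation. \emph{J. Complexity} 8, 1992.

\bibitem{Hei24} S.~Heinrich. Randomized complexity of mean computation and the adaption problem.
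arXiv:2401.14100, 2024.

\bibitem{HJP76} J.~Hoffmann-J{\o}rgensen and G.~Pisier. The law of large numbers and the central
limit theorem in Banach spaces. \emph{Ann. Probab.} 4, 1976.

\bibitem{KNU24} D.~Krieg, E.~Novak, and M.~Ullrich. On the power of adaption and randomization.
arXiv:2406.07108, 2024.

\bibitem{Ku23} R.~J.~Kunsch. Linear Monte Carlo quadrature with optimal confidence intervals.
arXiv:2309.09059, 2023.

\bibitem{KR19} R.~J.~Kunsch and D.~Rudolf. Optimal confidence for Monte Carlo integration of
smooth functions. \emph{Adv. Comput. Math.} 45, 2019. arXiv:1809.09890.

\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Mat93} P.~Math\'e. A minimax principle for the optimal error of Monte Carlo methods.
\emph{Constr. Approx.} 9, 1993.

\bibitem{Mau74} B.~Maurey. Un th\'eor\`eme de prolongement.
\emph{C. R. Acad. Sci. Paris S\'er.~A} 279, 1974.

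\bibitem{Mic56} E.~Michael. Continuous selections I. \emph{Ann. of Math.} 63, 1956.

\bibitem{Nov92} E.~Novak. Optimal linear randomized methods for linear operators in Hilbert
spaces. \emph{J. Complexity} 8, 1992.

\bibitem{Nov96} E.~Novak. On the power of adaption. \emph{J. Complexity} 12, 1996.

\bibitem{Pis82} G.~Pisier. Holomorphic semi-groups and the geometry of Banach spaces.
\emph{Ann. of Math.} 115, 1982.

\bibitem{Sha79} A.~Shamir. How to share a secret. \emph{Comm. ACM} 22, 1979.

\bibitem{TWW88} J.~F.~Traub, G.~W.~Wasilkowski, and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{Was89} G.~W.~Wasilkowski. Randomization for continuous problems.
\emph{J. Complexity} 5, 1989.

\end{thebibliography}
\end{document}
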